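# A Short Analysis of Comparison Based Search with Weak Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A user can lead a search system to an object by saying which of two candidates is more like it, but she may be unable to decide close cases. Kazemi, Chen, Dasgupta and Karbasi (2018) modeled such a user by a weak oracle. Their main theorem bounds the expected number of queries of their algorithm Worcs-I in terms of the entropy of the demand and a polynomial in its doubling constant.

We give a short, self-contained proof of this theorem, with a smaller polynomial. The proof counts all the queries through one telescoping inequality, and needs no separate bounds on the size of a cover or the number of iterations. It also avoids a step of the original argument that can fail. The same idea shows that the simpler algorithm Worcs-II has a guarantee of the same form without the strong doubling assumption under which it was analyzed.

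## 1 Introduction

In search through comparisons, a user has a target $t$ in mind and the system tries to identify it by showing her pairs of objects. Every question costs human effort, so the number of questions is the quantity of interest. Kazemi et al. (2018) observed that a realistic user can be relied on only when one object is much closer to $t$ than the other. Their *weak oracle* may abstain in all other cases.

**Example 1.** Bob is looking for a song whose title he has forgotten. He can tell at once that it sounds more like a given waltz than a given march. Offered two similar waltzes, he may only shrug. The system must find the song even if he shrugs at every close pair.

Suppose the target is drawn from a distribution $\mu$ with entropy $H(\mu)$ and doubling constant $c$. Theorem 1 of Kazemi et al. states that the expected number of queries of their algorithm Worcs-I is at most

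$$
f(c)\left[1+\frac{H(\mu)}{\log\big(1/(1-c^{-2})\big)}\right] \tag{1}
$$

for a polynomial $f$. After checking that the target is never lost, their proof makes two separate estimates. It bounds the cost of an iteration by passing from doubling measures to doubling spaces and iterating a covering lemma. It bounds the number of iterations through a farthest-point lemma and the claim that the set of candidates loses a $c^{-2}$ fraction of its mass each time. That claim can fail: the mass may even increase (Example 2).

We measure a *neighborhood* of the set of candidates and charge the queries to it directly. Draw two random points from this neighborhood. For each query, they land next to the two queried objects with a probability bounded below in terms of $c$, and these events are disjoint. The neighborhood four iterations later is too small to contain both points of such a pair. Many queries therefore force a large loss of mass, and the mass can never fall below $\mu(t)$.

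**Contributions.**

- We prove (1) for Worcs-I from the single inequality just described. The covering lemma, the farthest-point lemma and the count of iterations are no longer needed. The proof bounds the cost of each individual target.
- We apply the same idea to Worcs-II, the second algorithm of Kazemi et al. It turns out to satisfy (1) under the ordinary doubling condition, so neither covers nor numerical distances are needed for a guarantee of this form.

Section 2 reviews earlier work and Section 3 fixes the model. The theorems and their proofs are in Section 4, and Section 5 concludes.

## 2 Related Work

Search with a comparison oracle goes back to Goyal et al. (2008). Karbasi et al. (2011) introduced non-uniform demand and expressed the cost through its entropy and doubling constant. For an oracle that never abstains, Karbasi et al. (2012a) gave an algorithm with $4c^6(1+H(\mu))$ expected queries, and Karbasi et al. (2012b) studied the case of a known metric. Other models of unreliable comparisons appear in Chumbalov et al. (2020) and Addanki et al. (2021).

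The closest work is Kazemi et al. (2018), and we know of no later proof of their theorem. The model and the algorithms below are theirs. So are the triangle-inequality arguments that determine which objects survive an iteration, and the choice of pairs in Section 4.3. We include these arguments in full. Our contribution is the counting of queries. Their analysis of Worcs-II assumes doubling on every subset of the database, a type of condition also used by Haghiri et al. (2017).

Our ingredients have precedents. Counting disjoint balls by their mass is the standard volume argument (see Gupta et al., 2003). Liu et al. (2021) measure a neighborhood of the candidate set in contextual search, and call this the Steiner potential. Telescoping the logarithms of mass ratios across scales is familiar from Fakcharoenphol et al. (2004). We use no result from these papers.

## 3 Definitions and Preliminaries

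The database is a finite metric space $(\mathcal M,d)$ with at least two points, and $B_x(r)=\{y\in\mathcal M: d(x,y)\le r\}$. The *demand* $\mu$ is a probability distribution on $\mathcal M$. Objects of zero demand are discarded in advance, as is implicit in Kazemi et al., who apply the doubling inequality at arbitrary objects. The entropy is $H(\mu)=\sum_x\mu(x)\log(1/\mu(x))$. Logarithms are natural unless a base is shown; (1) does not depend on the base.

An *$r$-net* of $V\subseteq\mathcal M$ is a maximal subset of $V$ whose pairwise distances exceed $r$. By maximality, each point of $V$ is within distance $r$ of the net.

**Doubling Measures.** The *doubling constant* is the least $c$ such that $\mu(B_x(2R))\le c\,\mu(B_x(R))$ for all $x\in\mathcal M$ and $R\ge0$. We have $c\ge2$: take $x$ of least mass, and let $R$ be half the distance to its nearest neighbor.

Write $N(V,\rho)=\bigcup_{v\in V}B_v(\rho)$ for the $\rho$-neighborhood of $V$. We use doubling in the following form.

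**Lemma 1.** *Let $x\in V$ and $0<s\le\rho$, and let $k$ be an integer with $\operatorname{diam}(V)+\rho\le 2^ks$. Then $B_x(s)$ is contained in $N(V,\rho)$ and carries at least a $c^{-k}$ fraction of its mass.*

*Proof.* We have $B_x(s)\subseteq N(V,\rho)\subseteq B_x(2^ks)$. Apply the doubling inequality $k$ times. ∎

**Weak Comparison Oracle.** Fix $\alpha\ge1$. The query $\mathcal O_t(x,y)$ is forced to return $x$ if $\alpha d(x,t)\le d(y,t)$. Failing that, it is forced to return $y$ if $\alpha d(y,t)\le d(x,t)$. In the remaining cases it returns either the closer object or "?", and this choice may be adversarial. In particular, whatever the order of the two objects:

- **(O1)** if $\alpha d(x,t)<d(y,t)$, the answer is $x$;
- **(O2)** if the answer is $x$, then $d(x,t)\le d(y,t)$.

## 4 Main Results

Both algorithms maintain a set of candidates $\mathcal V_i$, called the *version space*, starting from $\mathcal V_0=\mathcal M$. We write $\Delta_i=\operatorname{diam}(\mathcal V_i)$. The iterations stop at the first index $n$ with $|\mathcal V_n|\le2$. If $t\in\mathcal V_n$, then by (O1) at most one more query identifies it.

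### 4.1 Search with Known Distances

> **Algorithm 1: iteration $i$ of Worcs-I (Kazemi et al., 2018).**
>
> 1. Put $r_i=\Delta_i/(8(\alpha+1))$ and take an $r_i$-net $C_i$ of $\mathcal V_i$.
> 2. Call $x,y\in C_i$ *rivals* if $d(x,y)>\Delta_i/8=(\alpha+1)r_i$. Query each ordered pair of rivals.
> 3. Call $x\in C_i$ a *winner* if $\mathcal O_t(x,y)=x$ for all its rivals $y$. Choose any winner $x$ and set $\mathcal V_{i+1}=B_x((\alpha+2)r_i)$.

**Theorem 1.** *Let $k=\lceil\log_2 32(\alpha+1)\rceil$. Worcs-I finds every target $t$ with at most*

$$
1+8c^{2k}\log\frac1{\mu(t)}
$$

*queries. Consequently, its expected number of queries is at most (1), with $f(c)=11c^{2k-2}$.*

*Proof.* We first check that (a) the search is correct, and then (b) count its queries.

(a) Suppose $t\in\mathcal V_i$, and take $p\in C_i$ with $d(p,t)\le r_i$. Every rival $y$ of $p$ has $d(y,t)>\alpha r_i\ge\alpha d(p,t)$, so $p$ is a winner by (O1). Now let $x$ be any winner. If $x$ is a rival of $p$, then $d(x,t)\le r_i$ by (O2). Otherwise $d(x,t)\le d(x,p)+r_i\le(\alpha+2)r_i$. Hence

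$$
t\in\mathcal V_{i+1}\qquad\text{and}\qquad \Delta_{i+1}\le2(\alpha+2)r_i\le\tfrac38\Delta_i .
$$

Since $\mathcal M$ is finite, the search stops and finds $t$.

(b) Put $A_i=N(\mathcal V_i,\Delta_i)$ for $i<n$, and $A_i=\{t\}$ for $i\ge n$. Fix $i<n$, and let $Q_i$ be the number of queries in iteration $i$. By (a), the set $A_{i+4}$ contains $t$ and has diameter at most $3(3/8)^4\Delta_i<\Delta_i/16$. In particular, $A_{i+4}\subseteq B_t(\Delta_i)\subseteq A_i$.

Draw $u$ and $v$ independently from $\mu$ conditioned on $A_i$. To each query $(x,y)$ of iteration $i$ attach the event

$$
u\in B_x(r_i/2)\quad\text{and}\quad v\in B_y(r_i/2).
$$

These events are disjoint, because net points are more than $r_i$ apart. Each has probability at least $c^{-2k}$ by Lemma 1, because $2\Delta_i\le2^k(r_i/2)$. Each implies $d(u,v)>\Delta_i/8-r_i\ge\Delta_i/16$, so that $u$ or $v$ lies outside $A_{i+4}$. Therefore

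$$
c^{-2k}Q_i\;\le\;2\left(1-\frac{\mu(A_{i+4})}{\mu(A_i)}\right)\;\le\;2\log\frac{\mu(A_i)}{\mu(A_{i+4})}. \tag{2}
$$

Sum over $i<n$. The right side telescopes, and every $\mu(A_i)$ lies between $\mu(t)$ and $1$, so $\sum_iQ_i\le8c^{2k}\log(1/\mu(t))$. Adding the last query proves the first claim.

Averaging over $t$ gives $1+8c^{2k}H(\mu)$. This is at most (1) with $f(c)=11c^{2k-2}$, since $\log(1/(1-c^{-2}))\le 1/(c^2-1)\le\frac43c^{-2}$. ∎

**The polynomial.** Let $L=\lceil\log_2 8(\alpha+1)\rceil$. Kazemi et al. bound $|C_i|$ by $c^{4L}$ in their proof and by $c^{L+3}$ in the discussion after it. These bounds correspond to $f(c)=c^{8L}$ and $f(c)=c^{2L+6}$. Our polynomial $11c^{2L+2}$ is smaller than both for every $c\ge2$.

**Other covers.** Their pseudocode asks for an $r_i$-cover, that is, a subset of $\mathcal V_i$ within distance $r_i$ of each of its points. Their text implements it by a net, as we did. Any other cover of polynomial size $g(c)$ also gives (1) with a polynomial $f$. Part (a) is unchanged, and part (b) can be applied to the rival pairs of a net chosen only for the analysis. This net has diameter at least $\Delta_i-2r_i>\Delta_i/8$, so it contains a rival pair. Thus $n\le8c^{2k}\log(1/\mu(t))$, and each iteration costs at most $g(c)^2$ queries.

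**Why a neighborhood is used.** The original proof asserts that $\mu(\mathcal V_{i+1})\le(1-c^{-2})\mu(\mathcal V_i)$. It exhibits a heavy ball that misses $\mathcal V_{i+1}$. However, neither this ball nor $\mathcal V_{i+1}$ has to lie inside $\mathcal V_i$.

**Example 2.** Take $\alpha=1$, $\mathcal M=\{-24,0,16,24,25,33,104\}\subset\mathbb R$ and $t=16$. Then $r_0=8$, and $\{-24,0,16,33,104\}$ is a net in which $0$ is a winner. Choosing it gives $\mathcal V_1=B_0(24)=\{-24,0,16,24\}$. Next $r_1=3$, the winner is $16$, and $\mathcal V_2=B_{16}(9)=\{16,24,25\}$. If $\mu(25)>1/2$, then $\mu(\mathcal V_2)>\mu(\mathcal V_1)$.

### 4.2 Search with Partially Known Distances

The second algorithm has a parameter $0<\beta\le1$ and makes one query per iteration.

> **Algorithm 2: iteration $i$ of Worcs-II (Kazemi et al., 2018).**
>
> 1. Choose $x,y\in\mathcal V_i$ with $d(x,y)\ge\beta\Delta_i$, and query $\mathcal O_t(x,y)$.
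> 2. Obtain $\mathcal V_{i+1}$ by deleting each $v\in\mathcal V_i$ for which $\mathcal O_v(x,y)$ is forced to give an answer other than the one received.

**Theorem 2.** *Let $l=\lceil\log_2((\alpha+1)/\beta)\rceil$. Worcs-II finds the target, and its expected number of queries is at most*

$$
1+\frac{H(\mu)}{\log\big(1/(1-c^{-(l+2)})\big)}\;\le\;1+c^{l+2}H(\mu).
$$

*Proof.* The target is never deleted. Put $\rho_i=\beta\Delta_i/(3(\alpha+1))$ and $A_i=N(\mathcal V_i,\rho_i)$. These sets decrease with $i$ and contain $t$.

In iteration $i$, let $z$ be a queried object that was not returned, and let $z'$ be the other one. If $v\in\mathcal V_i$ and $d(z,v)<3\rho_i$, then

$$
d(z',v)\ge\beta\Delta_i-d(z,v)>\alpha d(z,v),
$$

so $v$ is deleted by (O1). Hence $B_z(\rho_i)$ misses $A_{i+1}$. Since $\Delta_i+\rho_i\le2^{l+2}\rho_i$, Lemma 1 gives

$$
\mu(A_{i+1})\le(1-c^{-(l+2)})\,\mu(A_i).
$$

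Thus the search stops, and $\mu(t)\le(1-c^{-(l+2)})^n$. Solve for $n$, add the last query, and average over $t$. ∎

As at the end of the proof of Theorem 1, it follows that Worcs-II satisfies (1) with $f(c)=\frac43c^{l}$.

Kazemi et al. measure the deleted ball inside $\mathcal V_i$ itself. This gives them $c_{\mathrm{strong}}^{-l}$ in place of $c^{-(l+2)}$, where $c_{\mathrm{strong}}$ is the largest doubling constant of a restriction of $\mu$ to a subset. Their exponent is smaller by two, but their constant can be as large as the order of the database size. For uniform demand on $\{0,1,\dots,2m\}$ we have $c\le3$, whereas the subset $\{0\}\cup\{m+1,\dots,2m\}$ shows that $c_{\mathrm{strong}}\ge m+1$. Their bound is then at least linear in $m$, while Theorem 2 gives $O(\log m)$ for fixed $\alpha$ and $\beta$.

### 4.3 Search with Minimal Information

Suppose the algorithm knows only which triples satisfy $\alpha d(x,y)\le d(x,w)$. This is enough for the deletions in Algorithm 2. As Kazemi et al. observed, it is also enough to choose the queries.

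**Corollary 1.** *With this information alone, the target can be found with at most $1+c^{\,3+\lceil\log_2\alpha(\alpha+1)\rceil}H(\mu)$ queries in expectation.*

*Proof.* Take any $x\in\mathcal V_i$. The largest distance $D$ from $x$ to a point of $\mathcal V_i$ is at least $\Delta_i/2$. If $\alpha=1$, the information identifies a point $y$ at distance $D$. If $\alpha>1$, choose $y\in\mathcal V_i$ such that no $w\in\mathcal V_i$ satisfies $\alpha d(x,y)\le d(x,w)$. A farthest point qualifies, and every qualifying $y$ has $d(x,y)>D/\alpha$. In both cases Theorem 2 applies with $\beta=1/(2\alpha)$. ∎

## 5 Conclusion

The doubling condition controls whole balls, and a version space need not contain the balls around its points. A neighborhood of the version space does contain them. Measuring it reduces the query bound for Worcs-I to inequality (2), and removes the strong doubling assumption from the analysis of Worcs-II. We have not tried to find the best exponent of $c$ as a function of $\alpha$.
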